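# The Approximability Threshold of the Robust Cyclic Job Shop Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cyclic job shop in which each job is a chain of at most $\mu$ tasks, at most $W$ iterations are in process, and at most $\Gamma$ processing times deviate from their nominal values. A periodic order of the tasks on each machine is chosen before the deviations are known, and the worst-case cycle time is minimized. We prove that, unless P = NP, the best approximation ratio for fixed $\mu$ is $\Theta(\sqrt\mu)$. An algorithm with expected polynomial running time, deterministic for fixed $\mu$, has ratio $\sqrt\mu+O(\log^2\mu)$. The ratio $\lfloor\sqrt\mu/11\rfloor-\varepsilon$ is NP-hard for every fixed $\mu\ge484$. For each fixed triple $(\Gamma,W,\mu)$, the threshold is $1+\min\{\Gamma,W,\mu/\Gamma,\mu/W\}$ up to a factor $O(\log^2\mu)$. When the parameters are part of the input and there are $n$ tasks, the ratio $n^{1/5-\varepsilon}$ is NP-hard, even if non-periodic orders are allowed. In contrast, the ratio drops to $O(\log^2\mu)$ when there is no uncertainty or when iterations do not overlap.

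**Keywords** Robust optimization · Cyclic scheduling · Job shop · Hardness of approximation

## 1 Introduction

A production line gains throughput by overlapping successive iterations of the same jobs. The overlap also creates circuits of dependencies, along which a delay can recur in every period. This paper determines how well an efficient algorithm can choose the order of the tasks on the machines when it does not know which tasks will be slow.

Hamaz, Houssin and Cafieri [1] introduced budgeted uncertainty into the Basic Cyclic Scheduling Problem, which has no machine constraints, and solved the resulting problem exactly. They proposed the robust cyclic job shop as the next target and later developed exact methods for it [2, 3]. Its deterministic version is NP-hard [4, 5]; see [6, 7] for models and surveys. To our knowledge, no approximation guarantee was known for the robust problem, and no hardness beyond that of its deterministic special cases.

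For the classical job shop, random delays give polylogarithmic approximation ratios [8, 9, 10]. Mastrolilli and Svensson [11] obtained almost logarithmic hardness from graph colouring, under an assumption stronger than P ≠ NP.

Budgeted uncertainty often costs little. Bertsimas and Sim [12] showed that it preserves the approximability of 0–1 problems with a linear objective. Bougeret et al. [13] showed that it adds at most 1 to the ratio for makespan on unrelated machines. Non-cyclic permutation flow shops under this uncertainty model are studied in [14].

These results suggest that the Robust Cyclic Job Shop Problem (R-CJSP) should also have a polylogarithmic ratio. We show that it does not, unless P = NP. We consider jobs that are chains, a global work-in-process bound $W$, and a number of machines that is part of the input. Put
$$g=\min\{\Gamma,\;W,\;\mu/\Gamma,\;\mu/W\}.$$

- **Algorithm (Theorem 4).** In expected polynomial time we obtain a ratio that is at most $\min\{\Gamma,W,\mu/W\}+O(\log^2\mu)$, and also at most $O((1+g)\log^2\mu)$.
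- **Matching hardness (Theorem 2, Corollary 1).** For periodic orders and every fixed $(\Gamma,W,\mu)$ with $g\ge234$, the ratio $\lfloor g/117\rfloor-\varepsilon$ is NP-hard. For fixed $W\ge2$, $\Gamma=6W$ and $\mu=117W^2$, the ratio $W-\varepsilon$ is NP-hard, while the algorithm achieves $W+O(\log^2W)$.
- **Polynomial hardness (Theorem 3).** With unbounded parameters, the ratio $n^{1/5-\varepsilon}$ is NP-hard, even for arbitrary orders fixed in advance.

The algorithm combines known techniques, credited where they are used. The main new idea is in the reductions. Uncertain tasks of different jobs must run simultaneously, since otherwise their deviations add up along one circuit. But repeatedly synchronizing the jobs makes them wait too long, even in the nominal scenario. We build instances in which avoiding both losses requires solving a colouring problem.

Section 2 recalls the deterministic problem. Section 3 formulates the R-CJSP and proves the hardness results. Section 4 presents the algorithms, and Section 5 concludes.

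## 2 Cyclic Job Shop Problem

A set $\mathcal T$ of $n$ generic tasks is partitioned into *jobs*. Each job is a chain of at most $\mu$ tasks, where $\mu\ge2$. Task $i$ has a prescribed machine and a processing time $p_i>0$. Its occurrence $\langle i,k\rangle$, $k\ge0$, starts at time $t(i,k)\ge0$. A schedule must satisfy
$$t(i,k)+p_i\le t(j,k+H_{ij})\tag{1}$$
for two kinds of arcs $(i,j)$:

- a *job arc*, of height $H_{ij}=0$, joins each task to its successor in its job;
- a *return arc*, of height $H_{ij}=W\ge1$, joins the last task of each job to the first task of each job.

For $W=1$ the iterations do not overlap, and the problem is the classical job shop.

A *sequencing* $\sigma$ lists, for each machine, all occurrences of its tasks in the order of execution. The occurrences of any one task appear in their natural order. We only consider sequencings that admit a schedule. Let $F(\sigma,p,L)$ be the time at which the earliest such schedule has completed all occurrences of index less than $L$. The *cycle time* is
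$$\alpha(\sigma,p)=\limsup_{L\to\infty}F(\sigma,p,L)/L.$$

The usual model [2, 5, 6] considers *periodic* sequencings. Such a sequencing is given by integers $K_{ij}$ for tasks $i,j$ on a common machine, with $K_{ii}=1$ and $K_{ij}+K_{ji}=1$ for $i\ne j$. It imposes (1) on a *machine arc* $(i,j)$ of height $K_{ij}$. The three kinds of arcs form the uniform graph $G_K$. For an elementary circuit $c$, let $H(c)$ be its total height and $p(c)$ its total processing time.

**Theorem 1** (see [5, 7]) *The integers $K$ admit a periodic schedule if and only if every circuit of $G_K$ has positive height. In that case $\alpha(K,p)=\max_c p(c)/H(c)$, and for every $A\ge\alpha(K,p)$ there is a schedule of the form $t(i,k)=t_i+kA$.*

We construct periodic sequencings by retiming [15], as in decomposed software pipelining [16]. A *plan* consists of two objects:

- a map $r:\mathcal T\to\{0,\dots,W-1\}$ that is nondecreasing along each job; the tasks of a job with a common value of $r$ form a *piece*;
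- a total order $\prec$ on $\mathcal T$ that is increasing along each piece.

The plan defines $K_{ij}=r_i-r_j$ if $i\prec j$, and $K_{ij}=r_i-r_j+1$ otherwise. The *reduced height* of an arc $(i,j)$ is $H_{ij}+r_j-r_i$. A path is *ascending* if all its arcs have reduced height zero.

**Lemma 1** *Every plan defines a periodic sequencing. All reduced heights are nonnegative. An ascending path increases in $\prec$ and uses only machine arcs and job arcs inside pieces. Deleting the arcs of positive reduced height from a circuit $c$ leaves at most $H(c)$ ascending paths.*

*Proof* A machine arc $(i,j)$ has reduced height 0 if $i\prec j$, and 1 otherwise. A job arc has reduced height $r_j-r_i\ge0$, and a return arc has reduced height at least 1. Thus arcs of reduced height zero increase in $\prec$ and cannot form a circuit. The reduced heights along $c$ sum to $H(c)$, which proves the remaining claims. □

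## 3 Robust Cyclic Job Shop Problem

### 3.1 Problem formulation

We use the uncertainty set of [1, 12]. Each task has a rational nominal time $\bar p_i>0$ and a rational deviation $\hat p_i\ge0$. Given an integer $\Gamma\ge1$, a *scenario* is a vector $\xi\in\{0,1\}^{\mathcal T}$ with at most $\Gamma$ ones. It gives every occurrence of task $i$ the duration $p_i(\xi)=\bar p_i+\xi_i\hat p_i$.

As in [2], the sequencing is chosen first and the starting times adapt to the scenario. Define
$$\alpha(\sigma)=\max_\xi\alpha(\sigma,p(\xi)),\qquad \alpha^*=\min_{K\text{ periodic}}\alpha(K),\qquad \alpha^\circ=\inf_\sigma\alpha(\sigma).$$
The R-CJSP asks for a periodic sequencing attaining $\alpha^*$. Evaluating $\alpha(K)$ for a given $K$ is the problem solved in [1].

For $X\subseteq\mathcal T$, put $f(X)=\max_\xi\sum_{i\in X}p_i(\xi)$. Identifying machines $M$ and jobs $J$ with their sets of tasks, let
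$$\alpha_{lb}=\max\Big\{\max_M f(M),\ \max_J f(J)/W\Big\}.$$

**Proposition 1** $\alpha_{lb}\le\alpha^\circ\le\alpha^*$.

*Proof* Fix a scenario. In $L$ iterations, each machine executes all its tasks $L$ times. The occurrences $0,W,2W,\dots$ of each job are executed one after another. These two facts give the first inequality. The second is immediate. □

### 3.2 Inapproximability with fixed parameters

A colouring of a hypergraph is proper if no edge is monochromatic. We use the following theorem.

**Property 1** (Dinur, Regev and Smyth [17]) *For every constant $Q\ge2$, it is NP-hard to distinguish 3-uniform hypergraphs that are 2-colourable from those that are not $Q$-colourable.*

**Theorem 2** *Fix $\varepsilon\in(0,1]$ and integers $\Gamma,W,\gamma\ge2$ such that $6\gamma m\le\Gamma$, where $m=\lceil\Gamma/(6W)\rceil$. It is NP-hard to approximate $\alpha^*$ within $\gamma-\varepsilon$ on instances with budget $\Gamma$, work-in-process bound $W$ and at most $117\gamma Wm$ tasks per job. This holds even if no job uses a machine twice.*

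**Construction.** Define the constants
$$h=6\gamma,\quad \Lambda=13\gamma W,\quad \mu_0=9\Lambda m,\quad d=\lceil\gamma(\mu_0+1)/\varepsilon\rceil,\quad A=hmd,\quad Q=2^A.$$
Let $(V,E)$ be a 3-uniform hypergraph with a fixed order on $V$. Write each edge as $e=(x_0,x_1,x_2)$ with $x_0<x_1<x_2$.

Create $N=\Lambda Q|E|$ *zones* $z=1,\dots,N$. For each zone $z$ and vertex $x$, create a *cell* $(z,x)$ with three machines, indexed by $\mathbb Z_3$. Order the cells lexicographically. A *visit of role* $s\in\mathbb Z_3$ to a cell is the following chain of tasks:

1. an *entry* task on machine $s$ of the cell;
2. $m$ *core* tasks, each on a new machine used by no other task;
3. an *exit* task on machine $s+1$ of the cell.

All these tasks are said to belong to the cell. Core tasks have nominal time 1 and deviation $d$. Entry and exit tasks have nominal time $1/n$ and no deviation, where $n$ is the total number of tasks.

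For each edge $e=(x_0,x_1,x_2)$ and each set $Z$ of $\Lambda$ zones, create a job $J(e,Z)$. It goes through the zones $z\in Z$ in increasing order. In zone $z$ it visits $(z,x_0)$, $(z,x_1)$ and $(z,x_2)$, with roles 0, 1 and 2 respectively.

Each job has $3\Lambda(m+2)\le\mu_0=117\gamma Wm$ tasks, all on different machines. Since $\Lambda$ and $Q$ are constants, the instance has polynomial size.

**Lemma 2** *If $(V,E)$ is 2-colourable, then $\alpha^*\le6md+\mu_0+1$.*

*Proof* Let $\varphi:V\to\{0,1\}$ be a proper colouring. Each edge has an index $s\in\mathbb Z_3$ with $\varphi(x_s)=0$ and $\varphi(x_{s+1})=1$. Choose one, and call it the *class* of the edge and of its jobs. In every cell $(z,x)$, the jobs of class $s$ leave one role unused: role $s$ if $\varphi(x)=1$, and role $s+1$ if $\varphi(x)=0$.

Take the plan with $r\equiv0$ that orders the tasks first by class and then by position within their job, breaking ties arbitrarily. Let $c$ be a circuit.

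*Nominal times.* On an ascending path, tasks of equal class and position are consecutive and joined by machine arcs. A core task is alone on its machine. Hence the path has at most one core task for each of the 3 classes and each of the $3\Lambda m$ core positions. Its nominal length is therefore at most $\mu_0+1$. By Lemma 1, $\bar p(c)\le(\mu_0+1)H(c)$.

*Deviations.* If $c$ has a return arc, then $H(c)\ge W$. The deviations on $c$ then total at most $\Gamma d\le6md\,H(c)$.

Otherwise $c$ lies in one cell, because only return arcs lead to an earlier cell. After the core of a visit of role $s$, the circuit reaches machine $s+1$ of the cell. It can leave that machine only through a visit of role $s+1$. Thus any three successive cores on $c$ have three different roles, and so they cannot all have the same class. Classes are nondecreasing along an ascending path. Each of the at most $H(c)$ ascending paths of $c$ therefore meets at most six cores, that is, at most $6m$ core tasks. The deviations again total at most $6md\,H(c)$.

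The bound follows from Theorem 1. □

**Lemma 3** *If $(V,E)$ is not $Q$-colourable, then $\alpha^*>A$.*

*Proof* Suppose that $\alpha(K)\le A$. By Theorem 1, the nominal scenario has a schedule $t(i,k)=t_i+kA$. Extend it to all $k\in\mathbb Z$. For distinct tasks $i,j$ on one machine,
$$t(i,k)+\bar p_i\le t(j,k')\quad\Longrightarrow\quad K_{ij}\le k'-k.\tag{2}$$
Indeed, otherwise $K_{ji}\le k-k'$, and $\langle j,k'\rangle$ would end no later than $\langle i,k\rangle$ starts.

If an occurrence of a visit starts at time $a$ and ends at time $b$, its *span* is the integer interval $\{\lfloor a\rfloor,\dots,\lfloor b\rfloor\}$. The spans of one visit are the translates of one interval by the multiples of $A$.

*Step 1. In any cell, the set $\{0,\dots,A-1\}$ does not contain $h$ disjoint spans whose roles, from left to right, are $0,1,2,0,1,2,\dots$*

Suppose it does, and let the $u$-th span come from occurrence $k_u$ of visit $v_u$. The visits are distinct, since two spans of one visit cannot both lie in this set. Put $v_{h+1}=v_1$ and $k_{h+1}=k_1+1$.

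As 3 divides $h$, the exit of $v_u$ and the entry of $v_{u+1}$ share a machine for each $u\le h$. By (2), the arc between them has height at most $k_{u+1}-k_u$. These arcs join the $h$ visits into a circuit of height at most 1, and hence exactly 1.

This circuit has $hm\le\Gamma$ core tasks. In the scenario where all of them deviate, its length exceeds $hmd=A$. This contradicts $\alpha(K)\le A$.

*Step 2. Each cell receives one of $Q$ patterns.*

Fix a cell and put $y_0=-1$. Given $y_u$, consider the spans of role $u\bmod3$ contained in $\{y_u+1,\dots,A-1\}$. If there is none, stop. Otherwise let $y_{u+1}$ be the least right endpoint of such a span. By Step 1, this produces fewer than $h$ points $y_1<y_2<\cdots$. The *pattern* of the cell is
$$Y=\{y_1,y_2,\dots\}\cup\{A-1\},\qquad |Y|\le h.$$
There are at most $2^A=Q$ possible patterns.

For an integer $\tau\notin Y+A\mathbb Z$, define its *label* as the number of elements of $Y$ smaller than $\tau\bmod A$, taken modulo 3. Since $A-1\in Y$, the label is constant on any integer interval that avoids $Y+A\mathbb Z$. We claim:

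> $(*)$ In this cell, a span of role $s$ that avoids $Y+A\mathbb Z$ does not have label $s$.

To see this, translate the span into $\{0,\dots,A-2\}$ by a multiple of $A$. Let $u$ be the number of elements of $Y$ to its left. The span starts after $y_u$, and it ends before $y_{u+1}$ if that point exists. If $u\equiv s\pmod 3$, this contradicts either the choice of $y_{u+1}$ or the stopping rule.

*Step 3. Some job meets the same pattern in all its cells.*

In each zone $z$, colour vertex $x$ with the pattern of $(z,x)$. The hypergraph is not $Q$-colourable, so some edge $e_z$ has the same pattern $Y_z$ in its three cells. There are at most $|E|Q$ possible pairs $(e_z,Y_z)$, and there are $\Lambda|E|Q$ zones. Hence one pair $(e,Y)$ occurs on a set $Z$ of $\Lambda$ zones.

*Step 4. The job $J(e,Z)$ violates the work-in-process bound.*

Consider its occurrence 0. For $z\in Z$, let $S_z$ be the smallest integer interval containing its three spans in zone $z$. Then $S_z$ meets $Y+A\mathbb Z$. Otherwise it would have a constant label $s$, and the visit of role $s$ would contradict $(*)$.

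If $z$ and $z'$ are distinct and not consecutive in $Z$, the job spends at least one time unit between them, so $S_z\cap S_{z'}=\emptyset$. Each integer therefore belongs to at most two of the intervals $S_z$.

By the return arc of the job, the occurrence lasts at most $WA$. Thus all the $S_z$ lie within $WA+1$ consecutive integers, of which at most $Wh+1$ belong to $Y+A\mathbb Z$. It follows that
$$13\gamma W=\Lambda\le2(Wh+1)=12\gamma W+2.$$
This is impossible, because $\gamma W\ge4$. □

*Proof of Theorem 2* By the choice of $d$,
$$\frac{A}{6md+\mu_0+1}=\gamma-\frac{\gamma(\mu_0+1)}{6md+\mu_0+1}>\gamma-\varepsilon .$$
The theorem follows from Lemmas 2 and 3 and Property 1. □

**Corollary 1** *For every $\varepsilon\in(0,1]$, approximating $\alpha^*$ within the following ratios is NP-hard.*

1. *The ratio $W-\varepsilon$, for every fixed $W\ge2$, with $\Gamma=6W$ and $\mu=117W^2$.*
2. *The ratio $\lfloor\sqrt\mu/11\rfloor-\varepsilon$, for every fixed $\mu\ge484$.*
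3. *The ratio $\lfloor g/117\rfloor-\varepsilon$, for every fixed $(\Gamma,W,\mu)$ with $g\ge234$.*

*Proof* For item 1, take $\gamma=W$; here $m=1$. Item 2 follows from item 1 with $W=\lfloor\sqrt\mu/11\rfloor$.

For item 3, take $\gamma=\lfloor g/117\rfloor$. Since $m\le\max\{1,\Gamma/(3W)\}$, we have
$$6\gamma m\le\max\{6\gamma,\,2\gamma\Gamma/W\}\le\Gamma,\qquad 117\gamma Wm\le g\max\{W,\Gamma\}\le\mu .$$
Hence Theorem 2 applies. □

### 3.3 Inapproximability for arbitrary sequencings

The previous reduction uses periodicity, and its size grows very quickly with the gap. We now give a reduction with a polynomial gap that applies to all sequencings. It enforces waiting through congestion instead of the pigeonhole principle. A link between colourings and the throughput of cyclic orders also appears in the work of Barbosa and Gafni [18].

We use the hardness of graph colouring in the gap form proved by Feige and Kilian [19] and derandomized by Zuckerman [20].

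**Property 2** *For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with chromatic number at most $N^\delta$ from those with independence number at most $N^\delta$.*

**Theorem 3** *For every $\varepsilon\in(0,1/5)$, given an instance and a number $\beta>0$, it is NP-hard to distinguish between*
$$\alpha^*\le\beta\qquad\text{and}\qquad\alpha^\circ>\beta\max\{n^{1/5-\varepsilon},\,W^{1-\varepsilon}\}.$$
*This holds even if $\Gamma=W$ and no job uses a machine twice. In particular, both $\alpha^*$ and $\alpha^\circ$ are NP-hard to approximate within $n^{1/5-\varepsilon}$.*

**Construction.** Put $\delta=\varepsilon/5$ and fix an even integer $s\ge1/\varepsilon$. Let $R_0$ be an $N$-vertex graph as in Property 2. Let $R$ be the graph on the $s$-tuples of vertices of $R_0$, where two tuples are adjacent if they are adjacent in at least one coordinate. Put $b=N^s$ and $a=\lfloor b^\delta\rfloor$.

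If $R_0$ has chromatic number at most $N^\delta$, colouring coordinatewise shows that $R$ is $a$-colourable. If $R_0$ has independence number at most $N^\delta$, then $R$ has independence number at most $a$. This holds because each coordinate projection of an independent set is independent.

For a pair $\lambda=(j,x)$, consisting of a coordinate $j$ and a vertex $x$ of $R_0$, define
$$O_\lambda=\{v:v_j=x\},\qquad I_\lambda=\{v:v_j\text{ is adjacent to }x\}.$$
These two sets are disjoint. Vertices $u,v$ of $R$ are adjacent if and only if $u\in O_\lambda$ and $v\in I_\lambda$ for some $\lambda$.

Set $W=\Gamma=\sqrt b$ and create $bW$ *stages*. Each stage has its own *pacing machine* and its own machine $M_\lambda$ for each $\lambda$. Each vertex $v$ of $R$ has one job, which goes through all stages in order. In each stage it executes:

1. a *pacing* task on the pacing machine;
2. an *entry* task on $M_\lambda$ for each $\lambda$ with $v\in I_\lambda$;
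3. one *core* task on a machine used by no other task;
4. an *exit* task on $M_\lambda$ for each $\lambda$ with $v\in O_\lambda$.

Pacing tasks have nominal time 1, and all other tasks have nominal time $1/n$. Core tasks have deviation $b$, and all other tasks have none. The number of tasks satisfies
$$W^5\le n\le W^5(sN+2).\tag{3}$$

**Lemma 4** *If $R$ is $a$-colourable, then $\alpha^*\le4ab$.*

*Proof* Rank the jobs by nondecreasing colour. Take the plan with $r\equiv0$ that lists the jobs one after another in this order. Let $c$ be a circuit with $\rho$ return arcs, so that $H(c)\ge\rho W$.

*Nominal times.* Along an ascending path, the job rank and the stage are nondecreasing. At least one of them increases between two pacing tasks. The number of pacing tasks on the path is therefore at most $b$ plus its increase in stage.

Only return arcs decrease the stage. Hence the increases over the ascending paths of $c$ total at most $\rho bW\le bH(c)$. It follows that $\bar p(c)\le2bH(c)+1$.

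*Deviations.* If $\rho\ge1$, the deviations on $c$ total at most $\Gamma b\le bH(c)$.

If $\rho=0$, then $c$ lies in one stage. To get from one core to another within a stage, a path must use a machine arc from an exit task to an entry task. Such an arc joins the jobs of adjacent vertices, so on an ascending path it strictly increases the colour. Each ascending path of $c$ thus has at most $a$ cores, and the deviations total at most $abH(c)$.

Hence $\alpha^*\le2b+1+ab\le4ab$. □

**Lemma 5** *If $R$ has independence number at most $a$, then $\alpha^\circ\ge Wb/(8a)$.*

*Proof* Put $A=Wb/(8a)$ and suppose that $\alpha(\sigma)<A$. There are finitely many scenarios, so we can choose $L\ge1$ such that
$$F(\sigma,p(\xi),L)\le AL\quad\text{for every }\xi.\tag{4}$$
Consider the earliest schedule for the nominal scenario, restricted to occurrences of index less than $L$.

*A stage with little waiting.* A *passage* is the time interval from the start of the first task to the end of the last task of one job occurrence in one stage. Occurrences of a job whose indices agree modulo $W$ do not overlap. Hence the passages of one job have total length at most $WAL$.

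There are $b$ jobs and $bW$ stages, so in some stage the $bL$ passages have total length at most $AL$. Fix this stage. Call a passage *short* if its length is at most $\Delta=2A/b\le W/4$. At least $bL/2$ passages are short.

Because of the pacing machine, any two passages start at least one time unit apart. A short passage therefore meets at most $2\Delta$ other short passages.

*Choice of a scenario.* Choose a set $U$ of $W$ vertices uniformly at random. Call a short passage *good* if its vertex belongs to $U$ and it meets no short passage of another vertex of $U$. By the union bound, each short passage is good with probability at least
$$\frac Wb\Big(1-2\Delta\frac Wb\Big)\ge\frac W{2b}.$$
We can therefore fix $U$ with at least $WL/4$ good passages. Let $\xi$ be the scenario in which the cores of $U$ in this stage deviate. It is admissible, since $|U|=\Gamma$.

*A long chain.* Join two good passages by an arc, directed by starting time, if their vertices are equal or adjacent. Each arc forces the first core occurrence to end before the second starts, in every schedule that follows $\sigma$:

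- If the vertices are equal, this is the natural order of the occurrences.
- If the arc leads from $u$ to an adjacent vertex $v$, the two passages are disjoint. Choose $\lambda$ with $u\in O_\lambda$ and $v\in I_\lambda$. On $M_\lambda$, the sequencing $\sigma$ places the exit of the first passage before the entry of the second.

The resulting digraph is acyclic. Pairwise unjoined passages have distinct, pairwise nonadjacent vertices, so any such set has at most $a$ elements. As in the Gallai–Roy theorem, group the good passages by the length of the longest path ending at them. Each group has at most $a$ elements, so some path contains at least $WL/(4a)$ passages.

In scenario $\xi$, each core occurrence on this path lasts more than $b$. Thus $F(\sigma,p(\xi),L)>WLb/(4a)=2AL$, contradicting (4). □

*Proof of Theorem 3* Take $\beta=4ab$. The gap between Lemmas 4 and 5 is
$$\frac{W}{32a^2}\ge\frac{W^{1-4\varepsilon/5}}{32}.$$
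Since $N=W^{2/s}$, inequality (3) gives $n^{1/5-\varepsilon}=O(W^{1-4\varepsilon})$. For all sufficiently large $N$, the gap therefore exceeds both $W^{1-\varepsilon}$ and $n^{1/5-\varepsilon}$. □

## 4 Resolution approaches for the R-CJSP

We give two algorithms. All guarantees are relative to $\alpha_{lb}$, so they hold against both $\alpha^*$ and $\alpha^\circ$. We may assume $\mu\le\max\{2,n\}$.

### 4.1 Round algorithm

Put $\ell=\lceil\mu/W\rceil$, and number the tasks of each job from 0. Give a task in position $u$ the value $r=\lfloor u/\ell\rfloor\le W-1$. Order all tasks by $u\bmod\ell$, breaking ties arbitrarily. This is a plan.

**Proposition 2** *This plan satisfies $\alpha(K)\le\lceil\mu/W\rceil\,\alpha_{lb}$.*

*Proof* On an ascending path, the tasks with a given value of $u\bmod\ell$ are consecutive and joined by machine arcs. They lie on one machine, so their total length is at most $\alpha_{lb}$ in every scenario. The path thus has length at most $\ell\alpha_{lb}$. Apply Lemma 1 and Theorem 1. □

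### 4.2 Ordering procedure

The second algorithm needs a job shop bound that depends only on $\mu$. The following lemma uses the random delays of [8, 9] and the dyadic decomposition of [9, 10]. We include a proof to make the dependence on $\mu$ explicit.

**Lemma 6** *Let the pieces be given, together with weights $q_i>0$ such that every piece and every machine has weight at most $Z$. In expected polynomial time one can find an order $\prec$, increasing along the pieces, in which every ascending path has weight $O(Z\log^2\mu)$. For fixed $\mu$, this can be done in deterministic polynomial time.*

*Proof* Scale so that $Z=1$, and let $\nu$ be the power of two with $\mu\le\nu<2\mu$. Give task $i$ a length of $\lceil\nu q_i\rceil$ unit slots. Lay out the tasks of each piece consecutively, after an independent delay uniform in $\{0,\dots,\nu-1\}$. A piece occupies at most $2\nu$ slots, so task $i$ receives an interval $I_i\subseteq[0,4\nu]$ with integer endpoints.

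*Choice of the delays.* On each machine, sort the tasks by nonincreasing weight and split them into consecutive groups of $\nu$ tasks. The last group may be smaller. The intervals of a group have total length at most $2\nu$.

The number of tasks of a group covering a given slot is a sum of independent indicators, one for each piece. Its mean is at most 2, so it reaches $\kappa$ with probability at most $2^\kappa/\kappa!$.

This event depends on at most $\nu$ delays, and each delay affects at most $4\nu^2$ such events. Choose $\kappa=O(\log\nu)$ with $2^\kappa/\kappa!\le1/(100\nu^3)$. The condition of the Lovász Local Lemma then holds with slack. The algorithm of Moser and Tardos [21] finds delays avoiding all these events in expected polynomial time. For fixed $\mu$, each event has boundedly many variables and neighbours, so their deterministic version applies.

*Choice of the order.* The *centre* of task $i$ is the point in the interior of $I_i$ that is an odd multiple of $2^j$ for the largest possible integer $j\ge-1$. This point is unique. Maximality of $j$ gives $|I_i|\le2^{j+1}$, and hence $q_i\le2^{j+1}/\nu$. Order the tasks by centre, breaking ties arbitrarily. Centres strictly increase along each piece.

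*Weight of an ascending path.* The tasks of the path with a given centre, of exponent $j$, lie on one machine and cover a common slot. Each group of that machine contains at most $\kappa$ of them.

The first group contributes weight at most $\kappa2^{j+1}/\nu$. The largest weight in any later group is at most the average weight in the preceding group. All later groups together therefore contribute at most $\kappa/\nu$. The total for this centre is at most $\kappa2^{j+2}/\nu$.

There are $2\nu/2^j$ possible centres of exponent $j$, and $\log_2\nu+3$ possible exponents. The path has weight at most $8\kappa(\log_2\nu+3)=O(\log^2\mu)$. □

### 4.3 Threshold algorithm

Following [12, 13], we charge the large deviations in full and account for the small ones afterwards.

**Algorithm 1** Threshold algorithm, with parameters $\theta$ and $B$

- **Step 1.** Put $q_i=\bar p_i+\hat p_i$ if $\hat p_i>\theta$, and $q_i=\bar p_i$ otherwise.
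- **Step 2.** Let $w_i$ be the total weight of the tasks preceding $i$ in its job. Put $r_i=\lfloor w_i/(2B)\rfloor$.
- **Step 3.** Order the tasks by Lemma 6 with $Z=3B$, and return the sequencing of this plan.

**Proposition 3** *Suppose that every machine has weight at most $B$ and every job has weight at most $WB$. Then Algorithm 1 returns a periodic sequencing such that, for every circuit $c$ and scenario $\xi$,*
$$\sum_{i\in c}p_i(\xi)\le O(B\log^2\mu)\,H(c)+\Gamma\min\{\theta,\alpha_{lb}\}.\tag{5}$$
*Moreover, every circuit with a return arc has height greater than $W/2$.*

*Proof* Since $w_i<WB$, we have $r_i<W/2$. Thus $r$ is admissible for a plan, and return arcs have reduced height greater than $W/2$.

Each task has weight at most $B$, so each piece has weight at most $3B$. Lemmas 1 and 6 give $q(c)=O(B\log^2\mu)H(c)$. Finally, $\hat p_i\le\alpha_{lb}$ for all $i$, and hence $p_i(\xi)\le q_i+\xi_i\min\{\theta,\alpha_{lb}\}$. Summing over $c$ proves (5). □

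**Theorem 4** *In expected polynomial time, and in deterministic polynomial time for fixed $\mu$, one can find a periodic sequencing $K$ satisfying both*
$$\frac{\alpha(K)}{\alpha_{lb}}\le\min\Big\{\Gamma,W,\frac\mu W\Big\}+O(\log^2\mu)\le\sqrt\mu+O(\log^2\mu)$$
*and $\alpha(K)/\alpha_{lb}=O((1+g)\log^2\mu)$.*

*Proof* Let $X$ be a set of tasks with $f(X)\le\Gamma\theta$. Then fewer than $\Gamma$ tasks of $X$ have $\hat p_i>\theta$. They can all deviate in one scenario, so
$$f(X)\le\Gamma\theta\quad\Longrightarrow\quad q(X)\le f(X).\tag{6}$$
We consider two settings of Algorithm 1.

*First setting:* $\theta=W\alpha_{lb}/\Gamma$ and $B=\alpha_{lb}$. Implication (6) applies to every machine and every job, so the hypotheses of Proposition 3 hold. By (5), the ratio is at most $\min\{W,\Gamma\}+O(\log^2\mu)$.

*Second setting:* $\theta=\alpha_{lb}/\Gamma$ and $B=\lceil\mu/\Gamma\rceil\alpha_{lb}$. Implication (6) applies to every machine. A job $J$ splits into at most $\lceil\mu/\Gamma\rceil$ sets of at most $\Gamma$ tasks. Each set has weight at most $f(J)\le W\alpha_{lb}$, so the hypotheses hold again. By (5), the ratio is $O(\lceil\mu/\Gamma\rceil\log^2\mu)$.

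Among these two settings and the round algorithm, use the one with the smallest guarantee. Both bounds follow, since $\min\{W,\mu/W\}\le\sqrt\mu$. □

Theorem 4 and Corollary 1 give the thresholds stated in the abstract. The next corollary shows that the hardness needs uncertainty, overlapping iterations and conflicting routes together.

**Corollary 2** *A ratio of $O(\log^2\mu)$ is achievable in expected polynomial time in each of the following cases:*

1. *there are no deviations;*
2. *$W=1$;*
3. *the machines can be numbered so that every job visits them in strictly increasing order.*

*Proof* In case 1 we may take $\Gamma=1$. Cases 1 and 2 then follow from Theorem 4.

In case 3, use the first setting of Algorithm 1. A circuit without a return arc lies on one machine and has length at most $\alpha_{lb}$. For any other circuit, the last term of (5) is at most $W\alpha_{lb}\le2\alpha_{lb}H(c)$. □

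We can also bound, without any complexity assumption, the loss caused by choosing the sequencing before the scenario. Let $\alpha^{ws}=\max_\xi\min_K\alpha(K,p(\xi))$ be the value when the sequencing is chosen afterwards.

**Corollary 3** *The supremum of $\alpha^*/\alpha^{ws}$ over instances with at most $\mu$ tasks per job lies between $\Omega(\sqrt\mu/\log^2\mu)$ and $\sqrt\mu+O(\log^2\mu)$.*

*Proof* The proof of Proposition 1 gives $\alpha^{ws}\ge\alpha_{lb}$, so the upper bound follows from Theorem 4. Applying that theorem to each scenario as a deterministic instance gives $\alpha^{ws}=O(\log^2\mu)\,\alpha_{lb}$.

For the lower bound we may assume $\mu\ge484$. Use the construction of Section 3.2 with $\gamma=W=\lfloor\sqrt\mu/11\rfloor$, $\Gamma=6W$ and $\varepsilon=1$. Apply it to the complete 3-uniform hypergraph on $2Q+1$ vertices, which is not $Q$-colourable. Lemma 3 gives $\alpha^*>6Wd$, whereas $\alpha_{lb}\le6d+\mu_0\le7d$. □

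## 5 Conclusions and perspectives

For a fixed periodic sequencing, the robust cycle time can be computed efficiently [1]. We have shown that choosing the sequencing has approximation threshold $\Theta(\sqrt\mu)$ for fixed $\mu$, unless P = NP. Thus the preservation of approximability under budgeted uncertainty [12, 13] does not extend to cyclic job shops. Corollary 3 also bears on exact methods: a bound obtained by solving each scenario separately, even to optimality, can be too low by almost $\sqrt\mu$.

The hardness results carry over to models that allow additional uniform precedence constraints. The algorithms, however, rely on jobs being chains. The hard instances also use deviations much larger than the nominal times, and this is necessary. If $\hat p_i\le\eta\bar p_i$ for all $i$, then applying Corollary 2 to the nominal instance gives a ratio of $O((1+\eta)\log^2\mu)$.

Two questions remain open. The first is the optimal exponent in terms of the number of tasks, which lies between $1/5$ and $1/2$. The second is whether the $\Omega(\sqrt\mu)$ hardness for fixed $\mu$ also holds for non-periodic sequencings.
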